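# Counting CTL with Subtraction: Model Checking Classified by Constraint Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting CTL attaches to each until modality a constraint built from linear equations and inequations on the number of states satisfying given subformulas. We determine the complexity of model checking finite Kripke structures when coefficients are integers written in binary, for every finite set of Boolean connectives allowed in constraints. With no connectives, or only unary ones, the problem is $\Delta_2^p$-complete, which closes a gap left by Laroussinie, Meyer and Petonnet. It is PSPACE-complete with conjunctions only, ACKERMANN-complete with disjunctions only, and undecidable in all remaining cases. When all connectives are allowed, it is PSPACE-complete if each constraint involves at most two linearly independent counting expressions, and undecidable with three.

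## 1. Introduction

Model checking asks whether a finite transition system satisfies a temporal formula. Many requirements on such systems compare numbers of events, such as messages sent and received, or errors and elapsed steps. Counting CTL, introduced by Laroussinie, Meyer and Petonnet [LMP13], expresses them through linear constraints on how often subformulas hold along a path.

The main results of [LMP13] relate the cost of model checking to the operations permitted in constraints. With non-negative coefficients the problem is $\Delta_2^p$-complete, with or without Boolean connectives. With subtraction the picture is incomplete. For a single equation or inequation with coefficients $\pm1$, the problem is P-complete. For arbitrary integer coefficients it is only placed between $\Delta_2^p$ and EXPTIME. When $\wedge$ and $\vee$ are both available, it is undecidable.

We show that either connective on its own keeps the problem decidable, and we give the exact complexity for every finite set of connectives (Theorem 3.1). For integer coefficients in binary there are four possibilities: $\Delta_2^p$-complete, PSPACE-complete, ACKERMANN-complete and undecidable. The first covers the open case. The other three arise already with coefficients $\pm1$. We also locate the decidability threshold for unrestricted connectives: it lies between two and three independent counting expressions per constraint (Theorem 4.1). The undecidability proof of [LMP13] uses five.

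The difficulty lies in the universal modality. Refuting it requires an infinite path whose accumulated weights avoid a region of $\mathbb Z^d$ at designated states. For a conjunction, the region is a convex polyhedron, and we show that an avoiding path of exponential length implies an infinite one. For a disjunction, the region is a union of hyperplanes and half-spaces. An Ackermannian length then suffices, and the problem is as hard as reachability in vector addition systems with states (VASS).

Several earlier works are related. Boker et al. [BCHK14] show that assertions on accumulated values are decidable under $\mathsf{EF}$ and undecidable under $\mathsf{EG}$. Decker et al. [DHLST17] obtain decidability for counting logics by restricting the models to flat structures. One-counter systems over $\mathbb N$ with disequality tests are studied in [ACPSW20, CLSW24]. Our one-dimensional argument adapts the chains and the residue case distinction of [ACPSW20]. Classifying temporal logics through Post's lattice goes back at least to [BSSSV09], where the connectives are those of the formulas themselves. Other borrowed ideas are credited where they are used. We know of no earlier treatment of the conjunctive and disjunctive fragments.

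Section 2 defines the models and logics. Section 3 proves the classification, and Section 4 treats constraints of bounded rank.

## 2. Definitions

### 2.1. Models

A *Kripke structure* $\mathcal S=\langle Q,R,\ell\rangle$ is a finite directed graph $(Q,R)$ in which every state has a successor, together with a labelling $\ell$ of states by sets of atomic propositions. Most proofs take place in the following weighted model.

**Definition 2.1.** A *guarded graph* of dimension $d\ge1$ is a tuple $\langle Q,E,T,O\rangle$, where:

- $Q$ is a finite set of states;
- $E\subseteq Q\times\mathbb Z^d\times Q$ is a finite set of edges, with at least one edge leaving each state;
- $T\subseteq Q$ is the set of *test states*;
- the *obstacle* $O\subseteq\mathbb Z^d$ is given by a Boolean combination of linear equations and inequations.

A configuration $(q,x)\in Q\times\mathbb Z^d$ is *blocked* if $q\in T$ and $x\in O$. If it is not blocked, each edge $(q,w,q')$ gives a *step* to $(q',x+w)$. A *run* is a sequence of consecutive steps. A configuration is *live* if it starts an infinite run.

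We write $x[i]$ for the $i$-th coordinate of $x$ and $\|x\|$ for the maximum norm. Throughout, $n=|Q|$ and $W\ge1$ bounds the norms of the weights. The configuration at position $t$ of a run is $c_t=(q_t,x_t)$. We call $t$ a *test position* if $q_t\in T$ and the run takes a step from $c_t$.

The *effect* of a path $\pi$ is the sum of its weights, and $|\pi|$ is its number of edges. A *cycle* is a non-empty closed path, not necessarily simple. A *lasso* $\alpha\gamma^\omega$ follows a path $\alpha$ and then repeats a cycle $\gamma$ forever; its *size* is $|\alpha|+|\gamma|$. A path is *enabled* at a configuration if following it gives a run. *Component* means strongly connected component.

**Remark 2.2.** Suppose $c_0$ is not live. Then no run from $c_0$ reaches a live configuration or repeats a configuration. Moreover, among any $n$ consecutive steps of such a run, one leaves a test state. Otherwise these steps would contain a cycle without test states, which could be repeated forever.

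### 2.2. Counting CTL

**Definition 2.3.** Let $B$ be a finite set of Boolean functions. The formulas of $\mathrm{CCTL}_\pm[B]$ are
$$\varphi,\psi::=P\mid\neg\varphi\mid\varphi\wedge\psi\mid\mathsf E\varphi\,\mathsf U_C\,\psi\mid\mathsf A\varphi\,\mathsf U_C\,\psi ,$$
where the constraint $C$ is built from *atoms* $L\sim k$ using connectives from $B$. Here $L=\sum_j\alpha_j\cdot\sharp\varphi_j$ is a *counting expression*, the $\varphi_j$ are formulas, $\alpha_j,k\in\mathbb Z$ are written in binary, and ${\sim}\in\{<,\le,=,\ge,>\}$. The fragment $\mathrm{CCTL}_{\pm1}[B]$ requires all $\alpha_j\in\{-1,1\}$.

On a finite sequence of states, $\sharp\varphi$ counts the positions satisfying $\varphi$. An infinite path $q_0q_1\cdots$ satisfies $\varphi\,\mathsf U_C\,\psi$ if there is $i\ge0$ such that $q_i\models\psi$, $q_j\models\varphi$ for all $j<i$, and $q_0\cdots q_{i-1}$ satisfies $C$. The quantifiers $\mathsf E$ and $\mathsf A$ range over infinite paths from the current state. We write $\mathsf{AF}_C\,\psi$ for $\mathsf A\top\,\mathsf U_C\,\psi$. *Model checking* asks, given $\mathcal S$, $q$ and $\varphi$, whether $q\models\varphi$.

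The logic called $\mathrm{CCTL}_\pm$ in [LMP13] is $\mathrm{CCTL}_\pm[\emptyset]$, and its full Boolean extension is $\mathrm{CCTL}_\pm[\wedge,\neg]$. The Boolean constants are always available in constraints, as the atoms $\sharp\top\ge0$ and $\sharp\top<0$.

### 2.3. Examples of formulas

The $\mathrm{CCTL}_\pm[\wedge]$ formula
$$\mathsf{AF}_{\sharp\mathtt{send}-\sharp\mathtt{ack}=0\ \wedge\ \sharp\top-100\cdot\sharp\mathtt{error}>0}\ \mathtt{idle}$$
says that every execution reaches an idle state with as many acknowledgements as messages and an error rate below one percent. The $\mathrm{CCTL}_{\pm1}[\vee]$ formula
$$\mathsf{AF}_{\bigvee_i(\sharp\mathtt{in}_i-\sharp\mathtt{out}_i=5)}\ \mathtt{poll}$$
says that every execution reaches a polling state at which some buffer holds exactly five items.

## 3. Model checking

Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$. Let $F_0(m)=m+1$, let $F_{j+1}(m)$ be the result of applying $F_j$ to $m$ exactly $m+1$ times, and let $\mathrm{Ack}(m)=F_m(m)$. The class ACKERMANN consists of the problems solvable in time $\mathrm{Ack}(p(m))$ on inputs of size $m$, for some primitive recursive $p$. Hardness for this class refers to primitive recursive reductions [Sch16].

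A Boolean function is *unary* if it depends on at most one argument. It is *conjunctive* if it is constant or is the conjunction of some of its arguments. *Disjunctive* functions are defined likewise.

**Theorem 3.1.** *Let $B$ be a finite set of Boolean functions. Model checking $\mathrm{CCTL}_\pm[B]$ is:*

1. *$\Delta_2^p$-complete if all functions in $B$ are unary;*
2. *PSPACE-complete if all are conjunctive and one is not unary;*
3. *ACKERMANN-complete if all are disjunctive and one is not unary;*
4. *undecidable otherwise.*

*The same holds for $\mathrm{CCTL}_{\pm1}[B]$, except that case 1 is P-complete.*

We first reduce the problem to liveness in guarded graphs, and then treat the four cases in order.

### 3.1. Reduction to guarded graphs

Below, $\Theta$ is a Boolean combination of linear equations and inequations in $d$ variables.

**Lemma 3.2.**

*(a) Given the truth values of its strict subformulas, deciding $q\models\mathsf E\varphi\,\mathsf U_C\,\psi$ is in NP, for any connectives.*

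*(b) Given the same information and $C=\Theta(L_1,\dots,L_d)$, one can build in polynomial time a guarded graph with obstacle $\Theta$ in which $(q,0)$ is live iff $q\not\models\mathsf A\varphi\,\mathsf U_C\,\psi$.*

*(c) From a guarded graph with obstacle $\Theta$, one can build in polynomial time a Kripke structure and expressions $L_1,\dots,L_d$ such that $(q,0)$ is live iff $q\not\models\mathsf{AF}_{\Theta(L_1,\dots,L_d)}\,\mathtt{test}$. If the weights are given in unary, one can take $L_i=\sharp P_i^+-\sharp P_i^-$.*

*Proof.* (a) This is the usual Parikh image argument. Guess a final state satisfying $\psi$ and the set of transitions used. Check that these transitions leave states satisfying $\varphi$ and are reachable from $q$ within the set. For each atom, guess which of $<,=,>$ holds between its two sides, and check that $C$ is then true. By Euler's theorem, a matching path exists iff the flow equations and the guessed comparisons have a solution in positive integer multiplicities. This is an instance of integer programming, which is in NP [Pap81].

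(b) Let $w(q)[i]$ be the value of $L_i$ on the one-state sequence $q$. Add a non-test sink with a self-loop of weight zero. If $q\models\varphi$, give weight $w(q)$ to the transitions leaving $q$. Otherwise replace them by one edge of weight zero to the sink. The test states are those satisfying $\psi$.

A path of $\mathcal S$ violates $\varphi\,\mathsf U_C\,\psi$ exactly when it meets no blocked configuration up to and including its first state violating $\varphi$, or none at all if $\varphi$ always holds. Every finite path of $\mathcal S$ extends to an infinite one, so the claim follows.

(c) Label the test states by $\mathtt{test}$. Subdivide each edge $e$, of weight $w_e$, by a new state labelled $P_e$, and put $L_i=\sum_e w_e[i]\cdot\sharp P_e$. For unary weights, use instead a chain of new states, of which $|w_e[i]|$ carry $P_i^+$ or $P_i^-$ according to the sign of $w_e[i]$. In both cases, on arrival at an original state, $(L_1,\dots,L_d)$ equals the effect of the path followed. ∎

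Evaluating subformulas bottom-up, model checking takes polynomial time with an NP oracle and an oracle for liveness.

In cases 1, 2 and 3, a constraint simplifies in polynomial time to a possibly negated atom, a conjunction of atoms, or a disjunction of atoms, respectively. We use one coordinate per atom. After negating coordinates and translating the initial vector, each atom becomes $x[i]>0$ or $x[i]=0$.

For the lower bounds, filling all but two suitable arguments of a non-unary conjunctive function with constants gives $\wedge$, without duplicating arguments. The same applies to $\vee$. So in cases 2 and 3 it suffices to prove hardness for $B=\{\wedge\}$ and $B=\{\vee\}$.

### 3.2. Model checking with unary connectives

**Proposition 3.3.** *In dimension one, liveness is in NP for each of the obstacles $x>0$, $x\ne0$ and $x=0$.*

When a cycle $\gamma$ is iterated, the values at each of its positions form an arithmetic progression. We can therefore check in polynomial time whether $\gamma^\omega$, or $\gamma^r$ with $r$ in binary, is enabled at a given configuration.

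*Proof for $x>0$ and $x\ne0$.* Call a cycle occurring in a run *good* if it has no test state, or if its effect is $\le0$ (for the obstacle $x>0$) or $=0$ (for $x\ne0$). A good cycle can be repeated forever.

Every infinite run contains a good cycle. This is clear if it has finitely many test positions. Otherwise it visits some test state infinitely often. The values there are all $\le0$, so they cannot increase strictly forever; for the obstacle $x\neq 0$ they are all zero.

Take a shortest run from the initial configuration that contains a good cycle. It follows a path $\alpha\gamma$ with $\gamma$ good, and its proper prefixes contain no good cycle.

For $x\ne0$, a proper prefix leaves each test state at most once, and takes fewer than $n$ consecutive steps from other states. Hence $|\alpha\gamma|\le n^2+n$.

For $x>0$, a cycle inside $\alpha$, or inside $\gamma$ without its last edge, would have positive effect. Deleting it would lower all later values and give a shorter run ending in a good cycle. Hence $|\alpha\gamma|\le2n$.

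In both cases it suffices to guess $\alpha$ and $\gamma$. ∎

Now let the obstacle be $x=0$. We use two immediate facts.

- A path $\pi$ is disabled for at most $|\pi|$ initial values. The same bound holds for $\pi^\omega$ if $\pi$ is a cycle of effect zero.
- If a cycle $\gamma$ has effect $e\ne0$, the values at which $\gamma^\omega$ is disabled lie in at most $|\gamma|$ residue classes modulo $e$.

Call a configuration *easy* if it enables a lasso of size at most $3n^3$. Call a component *monotone* if its cycles all have positive effect or all have negative effect, and *mixed* otherwise.

**Lemma 3.4.** *If $q$ lies in a mixed component, at most $3n^2$ configurations with state $q$ are not easy.*

*Proof.* The component has a state $p$ lying either on a simple cycle of effect zero or on two simple cycles of opposite signs. Otherwise each state would lie on simple cycles of only one non-zero sign. The two ends of an edge of the component lie on a common simple cycle, so this sign would be the same everywhere, and the component would be monotone.

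A simple path from $q$ to $p$ is disabled for fewer than $n$ values and translates the others. It thus suffices to show that all but $2n^2$ values at $p$ enable a lasso of size at most $2n^2$.

This is clear if $p$ lies on a simple cycle of effect zero. Otherwise let $\gamma,\delta$ be simple cycles at $p$ with effects $a>0$ and $-b<0$, and let $g=\gcd(a,b)$.

If $a/g\le n$ and $b/g\le n$, the cycle $\gamma^{b/g}\delta^{a/g}$ has effect zero and length at most $2n^2$, and we are done.

If $a/g>n$, consider a value $x$ that enables $\delta^n$; this excludes at most $n^2$ values. The numbers $x-jb$ for $0\le j\le n$ are distinct modulo $a$. Hence $\delta^j\gamma^\omega$ is enabled at $x$ for some $j\le n$. The case $b/g>n$ is symmetric. ∎

*Proof of Proposition 3.3 for $x=0$.* For each state $q$ on a cycle, fix a simple cycle $\gamma_q$ at $q$, of effect $e_q$.

Every infinite run meets an easy configuration. Indeed, it eventually stays in one component. If that component is monotone, the value tends to infinity with the sign of its cycles, and eventually enables $\gamma_q^\omega$ at the current state $q$. If it is mixed and no easy configuration occurs, then by Lemma 3.4 some configuration repeats within $3n^3$ steps. That configuration is easy, a contradiction.

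Take a shortest run from a live $c_0$ to an easy configuration. We compress it by giving each non-easy configuration $(q,x)$ a *type*:

- in a mixed component, the type is $(q,x)$ itself;
- if $q$ lies on no cycle, the type is $q$;
- otherwise, the type consists of $q$ and the position in $\gamma_q$ at which $\gamma_q^\omega$, started from $x$, becomes blocked.

There are at most $3n^3$ types, and only those of the third kind can repeat in our run. Suppose $(q,x)$ precedes $(q,y)$ and both have the same type. If $\gamma_q^\omega$ is blocked after $m$ full turns from $x$ and after $m'$ full turns from $y$, then $x+me_q=y+m'e_q$. Since $y-x$ is the effect of a cycle in a monotone component, it has the sign of $e_q$. Thus $0<m-m'\le m$, so $\gamma_q^{m-m'}$ is enabled at $(q,x)$ and leads to $(q,y)$.

Now scan the run. Move to the last configuration of the current type by such a power, if needed, then take the next edge of the run, and repeat. Each type is handled once. We reach the easy configuration using at most $3n^3$ edges and $3n^3$ powers of simple cycles.

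A power started at $x$ ends between $x$ and $x+me_q$, and $|x+me_q|\le nW$. So the values between factors have absolute value at most $|x_0|+(3n^3+n)W$, and the exponents are at most twice this. The compressed path and the final lasso form a certificate of polynomial size. ∎

*Proof of Theorem 3.1(1).* Membership in $\Delta_2^p$ follows from Lemma 3.2 and Proposition 3.3. Hardness holds already without connectives and with non-negative coefficients [LMP13, §4.2].

Model checking $\mathrm{CCTL}_{\pm1}[\emptyset]$ is P-complete [LMP13, §4.1], and negation adds only the constraints $L\ne k$. Under $\mathsf E$, such a constraint splits into $L<k$ and $L>k$. Under $\mathsf A$, we showed above that a live configuration completes a good cycle within $n^2+n$ steps. With coefficients $\pm1$ only polynomially many configurations are reachable in that many steps. A graph search among them finds a cycle of configurations, or a state lying on a cycle without test states, if there is one. ∎

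### 3.3. Model checking with conjunctions

An equation is a conjunction of two inequations, so we may assume
$$O=\{x\mid x[i]>0\text{ for all }i\}.$$
A run can then leave a test state exactly when some coordinate is $\le0$.

**Proposition 3.5.** *Model checking $\mathrm{CCTL}_{\pm1}[\wedge]$ is PSPACE-hard.*

*Proof.* Take a deterministic polynomial-space Turing machine that always halts, and an input. We use one coordinate for each pair $(h,a)$ of a tape cell and a symbol. Its value is $1$ if cell $h$ contains $a$, and $2$ otherwise. An initial edge sets these values. The states of the graph record the control state and the head position $h$.

To simulate a move, guess a symbol $a$, subtract $1$ from coordinate $(h,a)$, and enter a test state. The run can continue iff the guess is right. The next edge adds $2$ to $(h,a)$, subtracts $1$ from $(h,a')$, where $a'$ is the symbol written, and updates the state.

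Halting states have a self-loop of weight zero. The rejecting ones are test states, so they block. There are no other test states. The initial configuration is live iff the machine accepts, and Lemma 3.2(c) applies. ∎

For the upper bound, fix a configuration $c_0$ that is not live, and put $K=\|x_0\|+3nW$.

**Lemma 3.6.** *Every configuration reachable from $c_0$ has all coordinates $\ge-K$.*

*Proof.* Fix $i$. Let $Q_i$ be the set of states from which the graph has a path to a simple cycle whose effect on coordinate $i$ is $\le0$. If $q\in Q_i$ and $x[i]\le-2nW$, a lasso of size at most $2n$ keeps coordinate $i$ non-positive forever, so $(q,x)$ is live. Hence reachable configurations with state in $Q_i$ have $x[i]>-2nW$.

Once a run is outside $Q_i$, it stays outside. Its first configuration there has $x[i]\ge-\|x_0\|-(2n+1)W$. All simple cycles outside $Q_i$ increase coordinate $i$, so it decreases by at most a further $(n-1)W$. ∎

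We do not bound the coordinates from above directly. Instead, the next proof uses the lower bound to limit the *difference* between the values of a coordinate at two comparable positions. Its first step, repeating a cycle that restores every counter it tests, is familiar from faulty channel and counter machines [BMOSW12, Ham21].

**Lemma 3.7.** *Every run from $c_0$ has fewer than $n(1+d(K+1))^d$ steps.*

*Proof.* Fix a run. At each test position $t$, choose a *witness*: a coordinate $i$ with $x_t[i]\le0$. For every position $t$, let $\sigma_t$ list the distinct witnesses used at positions $\ge t$, in order of first use. The *profile* of $t$ consists of $q_t$, $\sigma_t$, and the values of $x_t$ on the coordinates in $\sigma_t$.

Distinct positions have distinct profiles. If $s<t$ had the same profile, the cycle from $s$ to $t$ would have effect zero on every witness it uses. It could then be repeated forever.

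To count profiles, fix a state $q$ and a list $\sigma=(i_1,\dots,i_r)$. Let $s$ and $t$ be positions, in either order, with this state and this list. Suppose that $x_s$ and $x_t$ agree on $i_1,\dots,i_{j-1}$. We claim that
$$|x_s[i_j]-x_t[i_j]|\le K.$$
Let $u\ge s$ be the first position with witness $i_j$. The steps from $s$ to $u$ use only witnesses among $i_1,\dots,i_{j-1}$, so the same path is enabled at $c_t$. From $c_t$, it leads to a configuration whose coordinate $i_j$ equals
$$x_u[i_j]+x_t[i_j]-x_s[i_j]\ \le\ x_t[i_j]-x_s[i_j].$$
This configuration is reachable from $c_0$, so Lemma 3.6 gives $x_t[i_j]-x_s[i_j]\ge-K$. Exchanging $s$ and $t$ proves the claim.

Thus, given $q$, $\sigma$ and the first $j-1$ values, the $j$-th value has at most $K+1$ possibilities. The number of profiles is at most
$$n\sum_{r=0}^d d^r(K+1)^r\le n(1+d(K+1))^d.\qquad∎$$

*Proof of Theorem 3.1(2).* By Lemma 3.7, a configuration is live iff it has a run of $n(1+d(K+1))^d$ steps. This number, and all values along such a run, have polynomially many bits. The run can therefore be guessed step by step in polynomial space. Savitch's theorem and Lemma 3.2 give membership in PSPACE, and Proposition 3.5 gives hardness. ∎

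### 3.4. Model checking with disjunctions

A VASS is a finite automaton whose transitions update counters that must stay non-negative. Its reachability problem asks for a run from a source state to a target state, with all counters zero at both ends. We may assume that each transition changes at most one counter, by $\pm1$. We use two published results.

- VASS reachability is ACKERMANN-hard [CO21, Ler21].
- There is a primitive recursive $p$ such that every positive instance of size $m$ has a witnessing run of length at most $\mathrm{Ack}(p(m))$ [LS19, §5].

**Proposition 3.8.** *Model checking $\mathrm{CCTL}_{\pm1}[\vee]$ is ACKERMANN-hard, even when all atoms are equations.*

*Proof.* Let $V$ be a reachability instance of size $m$, and let $r=p(m)$. We first remove all infinite runs by giving $V$ a budget of steps. Weak computation of Ackermannian values goes back to [MM81], and budgets are used to force termination in [Sch10].

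Define programs $\Pi_0,\dots,\Pi_r$ over fresh counters $y,y_1,y_1',\dots,y_r,y_r'$. The program $\Pi_0$ increments $y$. For $j\ge1$, the program $\Pi_j$ is

```
loop { y--;  y_j++;  y'_j++ }
loop { y'_j--;  y++ }
y_j++
loop { y_j--;  Π_(j-1) }
```

where each loop runs a nondeterministically chosen number of times.

By induction on $j$, the program $\Pi_j$ has no infinite run from any valuation in $\mathbb N$: each loop has a terminating body and decrements a counter that the body never increments. Also by induction, from $y=k$ with its auxiliary counters zero, $\Pi_j$ can end with $y=F_j(k)$ and those counters zero again. It suffices to run each loop as often as possible.

Let $V'$ set $y$ to $r$, execute $\Pi_r$, and then simulate $V$, decrementing $y$ with each transition. All runs of $V'$ are finite. Moreover, $V$ is a positive instance iff $V'$ can reach the target state with the counters of $V$ equal to zero.

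Turn $V'$ into a guarded graph with one coordinate per counter, and an additional coordinate $z$ that tracks the sum of the counters of $V$. Then add:

- a state $f$ whose only edge is a self-loop decrementing $z$;
- an edge of weight zero from every state of $V'$ to $f$, so that every state has an outgoing edge;
- a special edge from the target state to $f$ that subtracts $2$ from $z$.

All states are test states, and the obstacle is $\bigvee_i x[i]=-1$.

A counter that becomes negative first takes the value $-1$, which blocks the run. An infinite run must therefore follow a genuine run of $V'$, along which $z\ge0$, and then enter $f$. It survives there iff it enters with $z\le-2$. This happens exactly when it takes the special edge with $z=0$, that is, with all counters of $V$ equal to zero. Hence the initial configuration is live iff $V$ is positive. The construction is primitive recursive, and Lemma 3.2(c) applies. ∎

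For the upper bound, the obstacle is a disjunction of $d$ atoms, and the truth of the $i$-th atom depends only on the sign of $x[i]$, taken in $\{-,0,+\}$. A cycle that moves coordinates away from zero need not be repeatable, because they may cross zero in the middle of the cycle. We therefore compare three positions rather than two.

**Lemma 3.9.** *Let $s<t<u$ be test positions of a run with the same state and the same vector of signs. Let $J\subseteq\{1,\dots,d\}$. Suppose that $x_s,x_t,x_u$ agree outside $J$, and that for every $i\in J$,*
$$|x_s[i]|\le|x_t[i]|\qquad\text{and}\qquad|x_u[i]|>(t-s)W.$$
*Then $c_u$ is live.*

*Proof.* Let $\gamma$ be the cycle from $s$ to $t$, and follow $\gamma^\omega$ from $c_u$. Each coordinate outside $J$ repeats the values it had between $s$ and $t$, so its atom is false at test states.

On a coordinate $i\in J$, the effect of $\gamma$ is zero or has the sign of $x_u[i]$. Within one turn the coordinate moves by at most $(t-s)W$, so it keeps the sign of $x_u[i]$ forever. Its atom is false for that sign, since $u$ is a test position. ∎

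A sequence $v_0,v_1,\dots$ in $\mathbb N^k$ is *bad* if there are no $i<j$ with $v_i\le v_j$ componentwise. We use the length bound for Dickson's lemma [FFSS11, Sch16]: for some primitive recursive $p'$, every bad sequence in $\mathbb N^k$ with $\|v_j\|\le4^jm$ for all $j$ has length at most $\mathrm{Ack}(p'(k+m))$. The next proof is a two-stage variant of the decomposition into lower-dimensional regions used in [FFSS11].

**Lemma 3.10.** *There is a primitive recursive $p''$ such that, in an instance of size $m$, every run from a non-live $c_0$ has fewer than $\mathrm{Ack}(p''(m))$ steps.*

*Proof.* Fix a run, with test positions $t_1<\dots<t_h$. By Remark 2.2, $t_j<jn$ and the run has fewer than $(h+1)n$ steps. Put $b_j=\|x_0\|+jnW$. This number bounds both $\|x_{t_j}\|$ and $t_jW$.

A *cell* is a set of configurations specified by a state, a vector of signs, a set $J$ of *free* coordinates, and the values of the other coordinates. Its *level* is $2|J|+1$. If a cell contains $c_s$, *marking it by $s$* restricts it to the configurations with $|x[i]|\ge|x_s[i]|$ for all $i\in J$. The marked cell has level $2|J|$.

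We construct finite multisets $\mathcal C_0,\dots,\mathcal C_h$ of cells. The cells of $\mathcal C_j$ will cover $c_{t_{j+1}},\dots,c_{t_h}$, and their marks will be among $t_1,\dots,t_j$. Let $\mathcal C_0$ consist of the $n3^d$ unmarked cells with all coordinates free.

To obtain $\mathcal C_j$, remove from $\mathcal C_{j-1}$ a cell $D$ containing $c_{t_j}$. Add all unmarked cells obtained from the specification of $D$ by fixing one free coordinate to a value in $[-b_j,b_j]$. If $D$ was unmarked, also add $D$ marked by $t_j$.

To check the covering property, take a test position $u>t_j$ such that $c_u$ lies in $D$ but in none of the new unmarked cells. Then $|x_u[i]|>b_j$ for all free coordinates $i$ of $D$. If $D$ was unmarked, $c_u$ lies in its marked copy. If $D$ was marked by $s$, Lemma 3.9 applies to $s,t_j,u$ and makes $c_u$ live, which is impossible.

Let $v_j\in\mathbb N^{2d+2}$ count the cells of $\mathcal C_j$ at each level. Every step replaces one cell by cells of lower level. The $v_j$ therefore decrease strictly in the lexicographic order that compares the highest levels first, so they form a bad sequence.

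Step $j$ adds at most $d(2b_j+1)+1$ cells. With $m_0=n3^d+d(2\|x_0\|+2nW+1)+1$, this gives
$$\|v_j\|\le\max(1,j^2)\,m_0\le4^jm_0.$$
Hence $h<\mathrm{Ack}(p'(2d+2+m_0))$. As $m_0$ is at most exponential in $m$, the lemma follows. ∎

*Proof of Theorem 3.1(3).* By Lemma 3.10, liveness can be decided by searching exhaustively for a run of $\mathrm{Ack}(p''(m))$ steps. The time needed is elementary in this bound, and such an overhead stays within ACKERMANN [Sch16]. Lemma 3.2 gives membership, and Proposition 3.8 gives hardness. ∎

### 3.5. Undecidability

Consider the following conditions on three integers, where $\oplus$ is exclusive or:
$$\Theta_1=(s=0\wedge x>0\wedge y>0)\ \vee\ \big(s>0\wedge(x=0\vee y=0)\big),$$
$$\Theta_2=(x=0)\oplus(y=0)\oplus(s=0).$$
Undecidability with $\wedge$ and $\vee$ is due to [LMP13, §4.3]. We reuse their idea of a counting expression that records the guessed outcome of a zero test.

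**Proposition 3.11.** *Liveness in dimension three, with weights in $\{-1,0,1\}^3$, is undecidable for each of the fixed obstacles $\Theta_1$ and $\Theta_2$.*

*Proof.* We reduce from the halting problem for two-counter machines [Min67]. Between instructions, counter values $(a,b)$ are represented by $(x,y,s)=(a+1,b+1,0)$. Initialization and increments are single edges between non-test states.

An instruction "if $a=0$ go to $j$, else decrement $a$ and go to $k$" has two branches, each passing through its own test state:

- the zero branch has weights $(-1,0,0)$ and then $(1,0,0)$, and leads to $j$;
- the other branch has weights $(-1,0,1)$ and then $(0,0,-1)$, and leads to $k$.

At the test state we have $x=a$ and $y\ge1$. There both obstacles hold exactly when $(x=0)$ and $(s=0)$ have different truth values. So precisely the wrong branch is blocked. The second counter is treated symmetrically.

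The halting state is a test state with a self-loop. It is reached with $x,y\ge1$ and $s=0$, so both obstacles block it. The initial configuration is therefore live iff the machine does not halt. ∎

*Proof of Theorem 3.1(4).* A *clone* is a set of Boolean functions that contains the projections and is closed under composition. By Post's classification [Pos41], exactly seven clones contain both constants. They consist of the constants and projections, the unary functions, the conjunctive functions, the disjunctive functions, the monotone functions, the affine functions, and all functions.

In case 4, the clone generated by $B$ and the constants is none of the first four. It therefore contains $\wedge$ and $\vee$, or it contains $\oplus$. So $\Theta_1$ or $\Theta_2$ can be written with connectives from $B$. Proposition 3.11 and Lemma 3.2(c) give undecidability for a fixed formula of $\mathrm{CCTL}_{\pm1}[B]$. ∎

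## 4. Extension to constraints of bounded rank

We now allow all connectives and restrict the counting expressions instead. The *rank* of a constraint is the dimension of the rational vector space spanned by the left-hand sides of its atoms, viewed as formal combinations of the symbols $\sharp\varphi$.

**Theorem 4.1.** *Model checking $\mathrm{CCTL}_\pm[\wedge,\neg]$ is PSPACE-complete for formulas whose constraints all have rank at most two. It is undecidable for a fixed formula with one constraint, of rank three and with coefficients $\pm1$.*

The upper bound rests on the following lemma. Its proof separates points close to a boundary line from points far from all of them, as is done for two-dimensional VASS in [BFGHM15, CLLP19].

Consider a guarded graph of dimension two with an arbitrary obstacle. Write each non-constant atom as $a(x)\sim k$ with $k$ rational and $a\in\mathcal A$. Here $\mathcal A$ is a set of non-zero, pairwise non-proportional integer linear forms that includes both coordinates. Let $M\ge2$ be an integer bounding $n$, $W$, and the absolute values of all coefficients and thresholds. A step changes each form by at most $2M^2$.

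**Lemma 4.2.** *If $(q_0,0)$ is not live, every run from it has at most $M^{O(n)}$ steps.*

*Proof.* For a point $x$ at which no form vanishes, let
$$K(x)=\{y\in\mathbb R^2\mid a(x)a(y)\ge0\text{ for all }a\in\mathcal A\}.$$
This cone lies in a quadrant and is generated by two independent integer vectors $u_1,u_2$ of norm at most $M$. For a component $S$, let $Z_S$ be the real cone generated by the effects of its simple cycles. These effects have norm at most $M^2$.

*Step 1: short lassos.* We claim that if $q\in S$ and $K(x)\cap Z_S\ne\{0\}$, then some lasso from $q$ has size at most $M^{13}$ and a cycle with effect in $K(x)$.

This is clear if a simple cycle of $S$ has its effect in $K(x)$. Otherwise, by Carathéodory's theorem, some non-zero point of $K(x)$ is a strictly positive combination of two independent simple-cycle effects $e_1,e_2$. The connected set $K(x)\setminus\{0\}$ avoids the rays through $e_1$ and $e_2$, so it lies entirely between them.

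Put $u=u_1+u_2$. Each $a(u)$ is a non-zero integer with the sign of $a(x)$. Cramer's rule gives $|\det(e_1,e_2)|\,u=\mu_1e_1+\mu_2e_2$ with integers $1\le\mu_i\le4M^3$. Take a closed path from $q$ that meets both cycles and has fewer than $3n$ edges. It changes each form by at most $6M^3$. Inserting $6M^3\mu_i$ copies of the $i$-th cycle, for $i=1,2$, gives a cycle with effect in $K(x)$. Its length is at most $3M+48M^7\le M^{13}$.

*Step 2: points far from all boundary lines.* Put $H=M^{17}$, and call $x$ *deep* if $|a(x)|>H$ for all $a\in\mathcal A$. Fix a run of at least $n$ steps from $(q_0,0)$, and discard its last $n$ steps.

Let $(q,x)$ be a remaining configuration with $x$ deep and $q\in S$. By Remark 2.2, one of the next $n$ steps of the original run leaves a test state. It does so from a point satisfying the same atoms as $x$, so $x\notin O$. It follows that $K(x)\cap Z_S=\{0\}$. Otherwise, along the lasso of Step 1, every form would keep its sign and an absolute value above $M$, and $(q,x)$ would be live.

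Consider the portion of the run inside $S$, and let $N$ be the norm of its first point. Decomposing a path into simple cycles and a simple path shows that $x$ is within distance $N+M^2$ of $Z_S$ in the maximum norm.

If $Z_S\ne\{0\}$, the smallest angle between $K(x)$ and $Z_S$ is attained by two generators. These are integer vectors of norms at most $M$ and $M^2$. So the angle is at least $\pi/2$ or has sine at least $1/(2M^3)$. In all cases, including $Z_S=\{0\}$, the Euclidean distance from $x$ to $Z_S$ is at least $\|x\|/(2M^3)$. Every deep point of the portion therefore satisfies
$$\|x\|\le3M^3(N+M^2).$$

*Step 3: points close to a boundary line.* Put $N'=3M^3(N+M^2)+4M^2H$. Consider a maximal stretch of consecutive points of the portion with norm above $N'$. Its first point has norm at most $N'+M$, and none of its points is deep.

By Cramer's rule, a point at which two distinct forms have absolute value at most $2H$ has norm at most $4MH$. A step changes each form by at most $H$. Hence one and the same form $a$ satisfies $|a(x)|\le H$ throughout the stretch.

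Let $v$ be an integer vector of norm at most $M$ spanning $\ker a$. Write $x=\lambda(x)v+r$ with $r$ orthogonal to $v$. When $|a(x)|\le H$ we have $\|r\|\le H$, so $|\lambda(x)|>3MH$ on the stretch. A step changes $\lambda$ by at most $2M$, so its sign is constant there. Replacing $v$ by $-v$ if needed, assume it is positive.

For $b\in\mathcal A\setminus\{a\}$ we have $|b(v)|\ge1$ and $|b(r)|\le2MH$. On the half-strip defined by $|a(x)|\le H$ and $\lambda(x)>3MH$, the form $b$ thus has constant sign and absolute value above $M$. Within this half-strip, membership in $O$ depends only on $a(x)$.

Suppose two positions of the stretch had the same state and the same value of $a$, the later one with greater $\lambda$. The cycle between them could then be repeated forever. So $\lambda$ attains a new maximum at most $n(2H+1)$ times in the stretch, gaining at most $2M$ each time. Consequently, all points of the portion have norm at most $M^{O(1)}(N+1)$.

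The run starts at the origin and passes through at most $n$ components, so all its points have norm at most $M^{O(n)}$. It repeats no configuration, and the bound follows. ∎

*Proof of Theorem 4.1.* For hardness, we use the following problem: given a graph with $n$ states and binary integer weights, a binary bound $b$ and states $q_0,q_f$, is there a path from $q_0$ to $q_f$ whose accumulated weight stays in $[0,b]$? It is PSPACE-hard [FJ15]; the guards and the target value of that model can be checked by pairs of opposite updates.

Add a self-loop of weight zero to every state, and then a second coordinate that counts steps. Make all states test states, and add an edge from $q_f$ to a non-test sink with a self-loop. Take the obstacle
$$x[1]<0\ \vee\ x[1]>b\ \vee\ x[2]>n(b+1).$$
Every infinite run must enter the sink, and a shortest solution has fewer than $n(b+1)$ steps. So $(q_0,0)$ is live iff the instance is positive. Lemma 3.2(c) gives a constraint of rank at most two.

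For membership, a constraint of rank at most two can be written as $\Theta(L_1,L_2)$ in polynomial time, by choosing spanning expressions and clearing denominators. By Lemma 4.2, liveness is decided by guessing a run of $M^{O(n)}$ steps, which needs polynomial space. Lemma 3.2 then gives membership in PSPACE.

The last claim is Proposition 3.11 for $\Theta_1$, combined with Lemma 3.2(c). ∎

## 5. Conclusion

The table summarizes the complexity of model checking Counting CTL with subtraction.

| Connectives in constraints | Coefficients $\pm1$ | Integer coefficients in binary |
|---|---|---|
| none | P-complete [LMP13] | $\Delta_2^p$-complete |
| $\neg$ | P-complete | $\Delta_2^p$-complete |
| $\wedge$ | PSPACE-complete | PSPACE-complete |
| $\vee$ | ACKERMANN-complete | ACKERMANN-complete |
| $\oplus$ | undecidable | undecidable |
| $\wedge$ and $\vee$, with or without $\neg$ | undecidable [LMP13] | undecidable [LMP13] |

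Since modalities are evaluated one at a time, model checking remains decidable when a formula uses conjunctive constraints in some modalities, disjunctive ones in others, and constraints of rank at most two in the rest.

The lower bound of Proposition 3.8 uses an unbounded number of equations. We leave open the exact complexity of disjunctive constraints of a fixed rank $d\ge3$.
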